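# The replay cost of combining policy gradient and Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

PGQL (O'Donoghue et al., 2017) adds Q-learning updates from a replay buffer to regularized policy gradient. With exact Bellman backups, its tabular fixed points become optimal as the regularization vanishes. We determine how much replay data this guarantee needs when the critic is exact and the buffer is a fixed sample of $N$ independent transitions per state-action pair. Consider problems with $S$ states, at most two actions per state and a sufficiently long horizon $H=1/(1-\gamma)$, and fix any mixing weight strictly between zero and one. For every fixed point to be $\varepsilon$-optimal, with $\varepsilon\le H/4$, we show that $N$ of order $H^4/\varepsilon^2+SH^2$ is necessary, and is sufficient up to a logarithmic factor. The buffer alone yields such a policy with $N=\tilde O(H^3/\varepsilon^2)$, so mixing in a perfect critic makes the worst case worse. The first term is needed even when the fixed point is unique and globally attracting. The second comes from spurious fixed points, stable for small regularization, in a problem that Q-learning solves with one sample per pair.

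## 1 Introduction

A reinforcement learning agent can evaluate an action in two ways. It can run its current policy and observe the return, as policy gradient methods do. It can also apply Bellman backups to stored transitions, as Q-learning does. Since the two use different data, combining them looks like a way to need less of either.

PGQL, due to O'Donoghue et al. (2017), reads an estimate of the Q-values off the policy. It moves this estimate toward the critic with weight $1-\eta$ and toward a Q-learning target with weight $\eta$. Its authors report gains in data efficiency. They also prove that the tabular fixed points are nearly optimal when the entropy penalty is small. That proof uses the exact Bellman operator, which amounts to an infinite buffer.

In this paper we find how far the guarantee extends to a finite buffer. We keep the exact critic and give the agent a fixed buffer with $N$ independent transitions per state-action pair. Suppose that $\eta$ is bounded away from zero, that $1-\eta$ exceeds a large constant times $1/H$, and that $\varepsilon\le H/4$. For problems with at most two actions per state, the buffer size at which all fixed points are $\varepsilon$-optimal is
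$$
N=\tilde\Theta\Big((1-\eta)\Big(\frac{H^4}{\varepsilon^2}+SH^2\Big)\Big),
$$
even with the best entropy penalty. The minimax rate is $\tilde\Theta(H^3/\varepsilon^2)$. For fixed $\eta$, PGQL therefore loses a factor of the horizon, and its total buffer size is quadratic in the number of states.

The two terms have different causes. First, PGQL discounts real rewards by $\gamma$ but errors in the buffer by $\eta\gamma$. An overvalued option therefore looks better now than one step later, and the agent abandons a long stream of rewards to take it immediately. Second, the policy can fit the noise in the buffer by behaving well only at states that happen to be oversampled. This creates an overvaluation, which in turn sustains the bad behavior at the other states.

Our results are worst-case statements about a fixed buffer, and do not contradict the experiments of O'Donoghue et al. For the term $SH^2$ we show that a bad fixed point exists and is stable for small regularization. We do not show that it is reached from a standard initialization.

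### 1.1 Prior work

Q-learning run to convergence on a fixed buffer solves the empirical Markov decision process. For rewards in $[0,1]$ and $\varepsilon\le\sqrt H$, Agarwal et al. (2020) show that the resulting policy is $\varepsilon$-optimal with $N=\tilde O(H^3/\varepsilon^2)$. This matches the lower bound of Azar et al. (2013). Li et al. (2020) extend the range to $\varepsilon\le H$ by adding a tiny random perturbation to the rewards. The earlier policy guarantee of Azar et al. also required $N$ of order $SH^2$, a condition that these later papers removed. We show that for PGQL it cannot be removed. Our upper bound uses the total-variance technique of Azar et al. Li et al. (2024) prove an $H^4$ lower bound for Q-learning that uses each sample once, which does not apply to the solution of the empirical process.

With exact backups, the PGQL target for a fixed policy leads to the $\kappa$-greedy Q-values of Efroni et al. (2018a), with $\kappa=\eta$. Efroni et al. (2018b) bound the effect of an inexact $\kappa$-greedy step, taking its error as given. Bhardwaj et al. (2021) blend an approximate model with a learned value function in the same geometric way, and give an upper bound for finite lookahead in terms of the $\ell_1$ error of the model. We know of no earlier sample complexity bound for PGQL.

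Asadi and Littman (2017) show that Boltzmann backups can have several fixed points, and Neu et al. (2017) raise the same concern for regularized policy gradient. Those fixed points all become optimal as the regularization vanishes, whereas ours do not. Our first example resembles the present-biased planner of Kleinberg and Oren (2014), with the bias supplied here by sampling error.

## 2 Reinforcement learning with replay

We consider a Markov decision process (MDP) with $S$ states, between one and $A$ actions at each state, known rewards $|r(s,a)|\le1$, and discount $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$, and $Pf(s,a)$ for the expectation of $f$ at the next state. The symbols $V^\pi,Q^\pi,V^\star,Q^\star,\pi^\star$ have their usual meanings, and $\|\cdot\|$ is the sup-norm. The *loss* of $\pi$ is $\|V^\star-V^\pi\|$.

**Replay buffer.** The buffer holds $N$ next states for each pair $(s,a)$, all drawn independently. Their empirical distribution $\hat P$ defines
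$$
\hat{\mathcal T}Q(s,a)=r(s,a)+\gamma\sum_{s'}\hat P(s'\mid s,a)\max_bQ(s',b).
$$
By *Q-learning* we mean the greedy policy for the fixed point of $\hat{\mathcal T}$.

### 2.1 PGQL update

Tabular PGQL keeps logits $\theta(s,a)$, whose softmax is the policy $\pi$, and a value parameter $w(s)$. For an entropy penalty $\alpha>0$ and a weight $\eta\in[0,1]$, its estimate and its target are
$$
\tilde Q(s,a)=\alpha\Big(\log\pi(s,a)-\sum_b\pi(s,b)\log\pi(s,b)\Big)+w(s),\qquad F=(1-\eta)Q^\pi+\eta\hat{\mathcal T}\tilde Q .
$$
The update is equation (14) of O'Donoghue et al., with $\hat{\mathcal T}$ in place of the exact operator. In continuous time it reads
$$
\dot\theta=\sum_{s,a}d(s)\pi(s,a)(F-\tilde Q)(s,a)\nabla_\theta\log\pi(s,a),\qquad
\dot w(s)=\tau d(s)\sum_a\pi(s,a)(F-\tilde Q)(s,a). \tag{1}
$$
Here $\tau>0$ is a ratio of learning rates. The state weights $d$ may be Lipschitz functions of the policy, and we assume that they are bounded away from zero.

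At a state with one action, $\tilde Q=w$. At a state with two actions put $x=\tilde Q_1-\tilde Q_2$, where the subscripts denote actions. Then (1) becomes
$$
\dot x=2\alpha d\,\pi_1\pi_2\,(F_1-F_2-x),\qquad \dot w=\tau d\,(\pi_1F_1+\pi_2F_2-w). \tag{2}
$$

### 2.2 Fixed points

If $\dot w(s)=0$ then $\dot\theta(s,a)=d(s)\pi(s,a)(F-\tilde Q)(s,a)$. So the fixed points are the solutions of $\tilde Q=F$ with $\pi(s,\cdot)\propto\exp(\tilde Q(s,\cdot)/\alpha)$. At least one exists, by Brouwer's theorem on the cube $\|\tilde Q\|\le H$.

Throughout we write
$$
\beta=\eta\gamma,\qquad h=\frac1{1-\beta},\qquad \Lambda=\frac{H^2}{h}=\eta H+(1-\eta)H^2,
$$
together with $V=V^\pi$, $M(s)=\max_a\tilde Q(s,a)$ and $D=M-V$. The equation $\tilde Q=F$ has the equivalent forms
$$
\tilde Q=r+(\gamma-\beta)PV+\beta\hat PM, \tag{3}
$$
$$
\tilde Q-Q^\pi=\beta(\hat P-P)M+\beta PD. \tag{4}
$$
For a given $\pi$, the right side of (3) is a $\beta$-contraction in $\tilde Q$. Hence (3) has a unique solution, which is continuous in $\pi$.

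**Sampling error.** Both lower bounds use the following standard facts. Let $X$ be a sum of independent symmetric variables with values in $\{-1,0,1\}$, and let $v=\mathbf EX^2$. Then $\mathbf EX^4\le3v^2+v$. Hölder's inequality gives $\mathbf E|X|\ge v/\sqrt{3v+1}$, and for $v\ge1$ the Paley–Zygmund inequality gives $\Pr(X^2\ge v/4)\ge9/64$. Therefore
$$
\mathbf E|X|\ge\tfrac12\min(\sqrt v,v),\qquad\text{and}\qquad \Pr\big(X\ge\sqrt v/2\big)\ge\tfrac9{128}\ \text{ if }v\ge1. \tag{5}
$$

## 3 Dependence on the horizon

In this section we show that PGQL can pay for a single estimation error many times over.

### 3.1 Corridor

**Theorem 1.** *Let $H\ge8$, $\eta\in(0,1]$ and $N\ge1$, and put*
$$
n=\max(1,N/h),\qquad \Delta=\min\Big(1,\frac{\beta^2H}{40h\sqrt n}\Big).
$$
*There is an MDP with at most $H+5$ states and at most two actions per state such that:*

*(a) For every buffer and every $\alpha>0$, PGQL has a unique fixed point $\tilde Q$, and (1) converges to it from every initialization.*

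*(b) With probability at least $1/20$, its loss is at least $\Delta H/2$ for all $\alpha>0$.*

For $N\ge h$ the bound in (b) equals $\min\big(H/2,\ \beta^2H\sqrt{\Lambda/N}/80\big)$. Taking disjoint copies of the MDP brings the probability as close to one as desired.

**Construction.** There are corridor states $s_0,\dots,s_\ell$, with $\ell=\lceil H\rceil$, a lottery state $z$, and two absorbing states $+$ and $-$ that pay $+1$ and $-1$ per step.

- At $s_t$ with $t\ge1$, the action *work* pays $\Delta$ and moves to $s_{t-1}$.
- At every $s_t$, the action *quit* pays $0$ and moves to $z$.
- The only action at $z$ pays $0$. With $p=n/N\le1$, it moves to each of $+$ and $-$ with probability $p/2$, and otherwise stays.

**Proof of (a).** Order the states as $+,-,z,s_0,s_1,\dots$. At the first three, the target is affine in the state's own parameter $w$, with slope at most $\beta$, and otherwise depends only on earlier states. At $s_t$ it depends only on earlier states. This gives uniqueness.

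Convergence follows by induction in the same order. Once the earlier states converge, each coordinate follows a stable scalar linear equation with a convergent forcing term. In particular $x$ stays bounded, so the gain $\pi_1\pi_2$ in (2) stays bounded away from zero.

**Proof of (b).** We have $V(z)=0$ and $M(\pm)=V(\pm)=\pm H$. Let $X$ and $Y$ be the difference and the sum of the numbers of stored transitions from $z$ to $+$ and to $-$. Equation (3) at $z$ gives
$$
M(z)=\beta\Big(\Big(1-\frac YN\Big)M(z)+\frac{HX}N\Big),\qquad\text{so}\qquad M(z)=\frac{\beta HX}{N/h+\beta Y}.
$$
Here $\mathbf EX^2=\mathbf EY=n$ and $\operatorname{Var}Y\le n$. By (5) and Chebyshev's inequality, the event that $X\ge\sqrt n/2$ and $Y\le9n$ has probability at least $9/128-1/64>1/20$. On this event the estimated value of quitting is
$$
u=\beta M(z)\ge\frac{\beta^2H}{20\sqrt n}\ge2h\Delta .
$$

We claim that $M(s_t)=u$ and $0\le V(s_t)\le\Delta$ for all $t$. This holds at $s_0$. If it holds at $s_{t-1}$, then
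$$
\tilde Q(s_t,\text{work})=\Delta+(\gamma-\beta)V(s_{t-1})+\beta u\le2\Delta+\beta u\le u. \tag{6}
$$
So $M(s_t)=u$, and the policy works with probability at most $1/2$, whatever $\alpha$ is. Hence $V(s_t)\le(\Delta+\gamma\Delta)/2\le\Delta$, which proves the claim.

Working all the way from $s_\ell$ earns $\Delta H(1-\gamma^\ell)\ge(1-1/e)\Delta H$. For $H\ge8$ this exceeds $\Delta$ by at least $\Delta H/2$. ∎

Q-learning overvalues the lottery too. However, it knows that the lottery will still be there later, and its loss is at most its error in the value of $z$. In (6), postponing the lottery by one step appears to cost $u/h$, and this applies at each of $H$ steps.

**Remark.** Four states suffice if we only want *some* fixed point with loss at least $\Delta H/2$. Collapse the corridor into one state at which *work* loops. A policy that works with probability at most $1/2$ has $V\le\Delta$ there. By the calculation in (6), the solution of (3) then has $M=u$, so its softmax again works with probability at most $1/2$. The intermediate value theorem gives a fixed point with loss at least $\Delta(H-1)$.

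### 3.2 Estimated critics and different measures

In practice the critic is estimated, and the Q-learning term is averaged over a replay distribution $\mu(s,a)$ instead of $d(s)\pi(s,a)$. With a critic $Q_c^\pi$, the argument of §2.2 gives the fixed point equation
$$
\tilde Q=(1-\eta_{s,a})\,Q^\pi_c+\eta_{s,a}\,\hat{\mathcal T}\tilde Q, \tag{7}
$$
where $\eta_{s,a}=\eta\mu(s,a)/\big(\eta\mu(s,a)+(1-\eta)d(s)\pi(s,a)\big)$. Suppose that $0<\eta<1$ and that $\mu(s,a)/d(s)$ lies between positive constants. Then for some $\eta_0\in(0,1/2]$,
$$
\eta_0\le\eta_{s,a}\le1\ \text{ everywhere},\qquad \eta_{s,a}\le1-\eta_0\ \text{ at states with one action}. \tag{8}
$$
The horizon lower bound survives both changes.

**Theorem 2.** *For each $\eta_0\in(0,1/2]$ there are $c,H_0>0$ such that, for all $H\ge H_0$ and $N\ge1$, some MDP with at most two actions per state has the following property. Let the critic be exact, or let it evaluate policies in the empirical MDP of a second, independent buffer of any size. With probability at least $1/30$, every fixed point (7), for any $\alpha>0$ and any weights satisfying (8), has loss at least $cH\min(1,H/\sqrt N)$.*

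The proof is in Appendix A. With two buffers of equal size, the endpoints $\eta=0$ and $\eta=1$ each solve an empirical MDP as $\alpha\to0$. A mixture of two minimax optimal methods can thus need $H^4/\varepsilon^2$ samples.

## 4 Dependence on the number of states

In this section we show that PGQL can overfit the buffer unless $N$ grows linearly with the number of states.

**Theorem 3.** *Let $\eta\in(0,1)$, and let $m,N\ge1$ be integers with*
$$
\max\Big(1,\frac N{hm}\Big)\le\Big(\frac{\beta^2H}{600h}\Big)^2. \tag{9}
$$
*There is an MDP with $2m+2$ states and at most two actions per state such that:*

*(a) Q-learning returns the optimal policy for every buffer.*

*(b) With probability at least $1-10^5/\min(m,N)$, for every $\alpha\in(0,1]$, PGQL has a fixed point with $V^\star-V^\pi\ge H/3$ at $m$ states.*

*(c) For all sufficiently small $\alpha$, that fixed point $\tilde Q$ is locally asymptotically stable under (1).*

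Condition (9) says that $h\le\beta^2H/600$ and $N\le\beta^4\Lambda m/600^2$. In particular $H\ge600h$.

### 4.1 Hub and cells

There are $2m$ identical *cells*, a *hub* $z$, and an absorbing *sink* $o$ with reward $0$. Put $n=\min(N,\max(N/h,m))$ and $p=n/N\in[1/h,1]$.

- At a cell, *work* pays $1$ and stays, while *quit* pays $0$ and moves to the hub.
- The only action at the hub pays $0$. It stays with probability $1-p$, moves to the sink with probability $p/2$, and moves to each cell with probability $p/(4m)$.

In both the true and the empirical MDP, working forever is worth $H$ and quitting is worth at most $\gamma H$. This proves (a).

Let $k=\min(m,n)=\min(m,N)$, so that $n/k$ is the left side of (9), and let $\rho=p\sqrt{k/n}\le p$. Split the cells into $m$ fixed pairs. In each pair, call the cell that occurs more often among the stored successors of the hub *good* and the other *bad*, breaking ties arbitrarily. Denote these sets by $G$ and $B$. Put
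$$
\xi=\hat P(\cdot\mid z)-P(\cdot\mid z),\qquad W=\xi(G)-\xi(B).
$$

The quantity $NW$ is a sum of $m$ absolute differences of counts. Each difference is a variable as in (5), with $v=n/(2m)$. Hence
$$
\mathbf EW\ge\frac m{2N}\min\Big(\sqrt{\frac n{2m}},\frac n{2m}\Big)\ge\frac\rho4 .
$$
Redrawing one sample changes $NW$ by at most $I+I'$, where $I$ and $I'$ indicate that the old and the new sample are cells. Since $\mathbf E(I+I')^2\le2p$, the Efron–Stein inequality gives $\operatorname{Var}W\le p/N=\rho^2/k$. The variances of $\xi(z)$ and $\xi(o)$ obey the same bound. By Chebyshev's inequality, with probability at least $1-10^5/k$,
$$
W\ge\rho/5,\qquad |\xi(z)|\le\rho/200,\qquad|\xi(o)|\le\rho/200. \tag{10}
$$
We assume (10) for the rest of the section.

### 4.2 Spurious fixed point

Consider the rectangle of policies that quit with probability $q_G\in[0,H^{-2}]$ at good cells and $q_B\in[1/2,1]$ at bad cells. For such a policy let $\tilde Q$ solve (3). Its entries lie in $[0,H]$, it vanishes at the sink, and it is the same at all cells of the same type. We show that the softmax of $\tilde Q/\alpha$ lies in the rectangle.

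**The hub.** Half of the true exit probability leads to the sink, so $V(z)\le H/2$. Let $\hat p=1-\hat P(z\mid z)$. By (10), at least a quarter of $\hat p$ leads to the sink, so
$$
M(z)\le(1-\eta)\frac H2+\eta\Big((1-\hat p)M(z)+\hat p\,\frac{3H}4\Big).
$$
This gives $M(z)\le3H/4$. The estimated value of quitting therefore satisfies
$$
u=\gamma V(z)+\beta D(z)=\gamma\big((1-\eta)V(z)+\eta M(z)\big)\le3H/4.
$$

**The cells.** At a cell with value $V$, put $y=V+h(1-V/H)$, so that $V\le y\le V+h$. Equation (3) reads $\tilde Q(\text{work})=(1-\beta)y+\beta M$. It follows that $M=\max(u,y)$, that $D\ge0$, and that
$$
x=\tilde Q(\text{work})-\tilde Q(\text{quit})=\begin{cases}y-u,&y\ge u,\\ (y-u)/h,&y<u.\end{cases} \tag{11}
$$

At a good cell, $H-V\le\gamma(H-V)+q_GH$, so $y_G\ge V\ge H-1$. At a bad cell,
$$
V-\gamma V(z)=(1-q_B)\big(1+\gamma V-\gamma V(z)\big)\le(1-q_B)\big(1+V-\gamma V(z)\big).
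$$
Thus $V\le\gamma V(z)+1$ and $y_B\le\gamma V(z)+2h\le3H/4$. Both $M_G-M_B$ and $x_G$ are therefore at least $H/4-1\ge H/5$.

**Closing the loop.** The entries of $\xi$ sum to zero. Subtracting $(M_G+M_B)/2$ from $M$ and using (10), we get
$$
\sum_{s'}\xi(s')M(s')\ge W\,\frac{M_G-M_B}2-H|\xi(z)|-H|\xi(o)|\ge\frac{\rho H}{100}.
$$
Since $D\ge0$ away from the hub, (4) gives $D(z)\ge\beta\rho H/100+\beta(1-p)D(z)$. Now $1-\beta(1-p)\le2p$, so by (9),
$$
\beta D(z)\ge\frac{\beta^2H}{200}\sqrt{\frac kn}\ge3h .
$$
Hence $u-y_B\ge h$, and (11) gives $x_B\le-1$.

For $\alpha\le1$, the softmax of $\tilde Q/\alpha$ therefore quits with probability at least $1/2$ at bad cells, and at most $e^{-H/5}\le H^{-2}$ at good cells. By Brouwer's theorem the rectangle contains a fixed point of PGQL. At its $m$ bad cells $V\le H/2+1$, while $V^\star=H$. This proves (b).

### 4.3 Stability

In the coordinates $\zeta=(x,w)$, equation (2) has the form $\dot\zeta=\Gamma(\zeta)(\Psi(\zeta)-\zeta)$. Here $\Gamma$ is diagonal and positive, and $\Psi$ has components $F_1-F_2$ and $\sum_a\pi_aF_a$. We use the norm $\max(\|x\|/2,\|w\|)$ and the ball of radius $1/4$ about the fixed point. On this ball $|x|\ge1/2$ at every cell, and $F$ is bounded uniformly in $\alpha\le1$.

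At a cell $M=w+|x|/(1+e^{|x|/\alpha})$, and elsewhere $M=w$. The derivatives of $M$ and $\pi$ with respect to $x$ tend to zero uniformly on $|x|\ge1/2$ as $\alpha\to0$. Since $Q^\pi$ is smooth in $\pi$, so does $\partial\Psi/\partial x$. The target depends on $w$ only through $\beta\hat Pw$. Hence $\Psi$ has Lipschitz constant at most $\beta+o(1)<1$ on the ball.

Any coordinate that attains the distance from $\zeta$ to the fixed point then moves toward it, at a speed at least proportional to that distance. The distance therefore decays exponentially, which proves (c). ∎

## 5 Replay complexity

In this section we show that the two examples capture the worst case.

### 5.1 Upper bound

**Theorem 4.** *Consider any MDP, any $\eta\in[0,1]$ and any $\delta\in(0,1)$, and put $\iota=\log(4S^2A/\delta)$. If $N\ge256\,S\Lambda\iota$, then with probability at least $1-\delta$, for every $\alpha>0$, every fixed point of PGQL satisfies*
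$$
\|V^\star-V^\pi\|\le8\alpha H\log A+30\,\eta H\sqrt{\Lambda\iota/N}.
$$

The proof is in Appendix B.

### 5.2 Matching rates

Call $N$ *sufficient* if there is an $\alpha>0$ with the following property. On each MDP with at most $S$ states and at most two actions per state, all fixed points have loss at most $\varepsilon$ with probability at least $0.99$. Let $N^\star$ be the least sufficient $N$.

**Corollary 5.** *For each $\eta_0>0$ there are $c,C>0$ such that, if $\eta_0\le\eta\le1-C/H$, $S\ge4$ and $0<\varepsilon\le H/4$, then*
$$
c\,(1-\eta)\Big(\frac{H^4}{\varepsilon^2}+SH^2\Big)\ \le\ N^\star\ \le\ C\,(1-\eta)\Big(\frac{H^4}{\varepsilon^2}+SH^2\Big)\log S .
$$

**Proof.** For large $C$ we have $H\ge C$, $\beta\ge\eta_0/2$ and $h\le H/C\le\beta^2H/600$. Also $\Lambda$ is within a factor of two of $(1-\eta)H^2$. The upper bound follows from Theorem 4 with $\alpha=\varepsilon/(16H)$ and $\delta=0.01$.

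Now let $N$ be sufficient. The four-state example of §3.1 forces $\Delta H/2\le\varepsilon$, so $\Delta<1$. This rules out $N\le h$, and gives
$$
N\ge\frac{\beta^4\Lambda H^2}{6400\,\varepsilon^2}.
$$
In particular $N\ge10^6$ when $C$ is large. Put $m=\lfloor S/2\rfloor-1$. If $m<10^6$ then $S=O(H^2/\varepsilon^2)$, and we are done.

Otherwise, note that $\alpha\le1$. Indeed, for $\alpha>1$ a single state with rewards $0$ and $1$ already has loss at least $H/(1+e)>H/4$. By Theorem 3, condition (9) must fail, and so $N>\beta^4\Lambda m/600^2$. ∎

**Remark.** The cost comes from how the two sources are combined. Suppose we recenter the replay term at the critic, as in variance-reduced Q-learning (Wainwright, 2019), and use the target
$$
Q^\pi+\eta\big(\hat{\mathcal T}\tilde Q-r-\gamma\hat PV^\pi\big).
$$
This equals $F$ when $\hat P=P$. Its fixed points satisfy $\tilde Q=Q^\pi+\beta\hat PD$. Averaging over $\pi$ and using $0\le M-\sum_a\pi\tilde Q\le\alpha\log A$ gives $0\le D\le\alpha h\log A$. Then $Q^\pi\le\tilde Q\le V+D$, so the loss is at most $\alpha hH\log A$ for every buffer. This repair relies on the critic being exact.

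## 6 Conclusions

We have determined, up to a logarithmic factor, how large a fixed buffer must be for the fixed point guarantee of tabular PGQL to hold in two-action problems. For any fixed mixing weight in $(0,1)$ and long horizons, the requirement exceeds that of Q-learning in both the horizon and the number of states, although PGQL also has a perfect critic.

Three questions remain open. Our bounds do not match as $\eta\to0$, or in their dependence on $S$ when $1-\eta=O(1/H)$. We do not know whether the term $SH^2$ is needed for the trajectory that starts from the uniform policy. Finally, we have not analyzed buffers that are continually refreshed.

## References

A. Agarwal, S. Kakade and L. Yang. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.

K. Asadi and M. Littman. An alternative softmax operator for reinforcement learning. *ICML*, 2017.

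M. G. Azar, R. Munos and H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

M. Bhardwaj, S. Choudhury and B. Boots. Blending MPC and value function approximation for efficient reinforcement learning. *ICLR*, 2021.

Y. Efroni, G. Dalal, B. Scherrer and S. Mannor. Beyond the one-step greedy approach in reinforcement learning. *ICML*, 2018a.

Y. Efroni, G. Dalal, B. Scherrer and S. Mannor. Multiple-step greedy policies in online and approximate reinforcement learning. *NeurIPS*, 2018b.

J. Kleinberg and S. Oren. Time-inconsistent planning: a computational problem in behavioral economics. *EC*, 2014.

G. Li, Y. Wei, Y. Chi and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. arXiv:2005.12900, 2020.

G. Li, C. Cai, Y. Chen, Y. Wei and Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research*, 2024.

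G. Neu, A. Jonsson and V. Gómez. A unified view of entropy-regularized Markov decision processes. arXiv:1705.07798, 2017.

B. O'Donoghue, R. Munos, K. Kavukcuoglu and V. Mnih. Combining policy gradient and Q-learning. *ICLR*, 2017. arXiv:1611.01626.

M. Wainwright. Variance-reduced Q-learning is minimax optimal. arXiv:1906.04697, 2019.

## A Corridor with general weights

Here we prove Theorem 2. Choose $K$ with $(1-\eta_0)^K\le\eta_0/2$, and put
$$
H_0=\frac{8(K+1)}{\eta_0^2},\qquad \Delta=\min\Big(1,\frac{\eta_0^2H}{32\sqrt N}\Big).
$$
Use the corridor of §3.1 with $p=1$. Let each *work* action pass through $K$ new states, each with one action and zero reward, before it reaches the next corridor state.

Write $V_c$ for the critic's state values, and in this appendix let $D=M-V_c$. The number $\omega=-V_c(z)$ does not depend on the policy. Its distribution is symmetric and independent of the buffer. By (5), with probability at least $9/256>1/30$ we have $\omega\ge0$ and $X\ge\sqrt N/2$. On this event, since $M(\pm)=\pm H$ and $\gamma\ge1/2$, equation (7) gives
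$$
D(z)=\eta_z\Big(\frac{\gamma HX}N+\omega\Big)\ge\eta_0\Big(\frac H{4\sqrt N}+\omega\Big).
$$
Put $\Delta'=\Delta+(K+1)\omega/H$. Our choices of $\Delta$ and $H_0$ ensure that $2\Delta'\le\eta_0\gamma D(z)/2$. For a deterministic transition from $(s,a)$ to $s'$, equation (7) reads
$$
\tilde Q(s,a)-Q^\pi_c(s,a)=\eta_{s,a}\gamma D(s').
$$

We show by induction that $0\le V_c(s_t)+\gamma\omega\le\Delta'$ and $D(s_t)\le\gamma D(z)$. Both hold at $s_0$. If they hold at $s_{t-1}$, then at $s_t$ the critic prefers work to quit by
$$
\phi=\Delta+\gamma^{K+1}\big(V_c(s_{t-1})+\gamma\omega\big)+\gamma\omega(1-\gamma^{K+1})\in[0,2\Delta'].
$$
Applying (8) along the $K$ new states, we get
$$
\tilde Q(s_t,\text{work})-\tilde Q(s_t,\text{quit})\le2\Delta'+\big((1-\eta_0)^K-\eta_0\big)\gamma D(z)\le0.
$$
So the policy works with probability at most $1/2$. It follows that $V_c(s_t)+\gamma\omega=\pi(s_t,\text{work})\phi\in[0,\Delta']$, and that
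$$
D(s_t)\le\tilde Q(s_t,\text{quit})-Q^\pi_c(s_t,\text{quit})\le\gamma D(z).
$$
This completes the induction.

As in §3.1, the true value satisfies $V^\pi(s_\ell)\le\Delta$. Always working earns at least $(1-1/e)\Delta H/(K+1)$. The loss is therefore at least $\Delta H/(2K+2)$. ∎

## B Loss of the fixed points

Here we prove Theorem 4. Let $\sigma(f)(s,a)$ be the standard deviation of $f$ under $P(\cdot\mid s,a)$.

**Concentration.** Bernstein's inequality says that the mean of $N$ i.i.d. centered variables, with variance $\sigma^2$ and absolute value at most $b$, has absolute value at most $\sigma\sqrt{2\iota/N}+2b\iota/(3N)$ with probability at least $1-2e^{-\iota}$. We apply it at every pair to $V^\star$ and to the indicator of each state. With probability at least $1-\delta$, at all pairs and for all functions $f$,
$$
\begin{aligned}
|(\hat P-P)V^\star|&\le\sqrt{2\iota/N}\,\sigma(V^\star)+2H\iota/N,\\
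|(\hat P-P)f|&\le\sqrt{2S\iota/N}\,\sigma(f)+2S\|f\|\iota/N.
\end{aligned} \tag{12}
$$
The second line follows by summing the bounds for the indicators against $|f-Pf|$ and using the Cauchy–Schwarz inequality. The rest of the proof is deterministic, so it applies to every fixed point and every $\alpha$.

**Total variance.** For a policy $\nu$, write $\langle\phi\rangle_\nu=\mathbf E_\nu\sum_t\gamma^t\phi(s_t,a_t)$, which is a function of the initial state. For a function $f$ on states put $Rf(s,a)=f(s)-\gamma Pf(s,a)$. Telescoping gives $\langle Rf\rangle_\nu=f$. Moreover
$$
\gamma^2\sigma(f)^2\le\gamma P(f^2)-(\gamma Pf)^2=-R(f^2)+(f+\gamma Pf)\,Rf,
$$
and so
$$
\langle\gamma^2\sigma(f)^2\rangle_\nu\le2\|f\|\,\langle|Rf|\rangle_\nu. \tag{13}
$$

**Perturbed rewards.** At a fixed point define
$$
e=\gamma(\hat P-P)M,\qquad b=\eta e-(\gamma-\beta)PD,\qquad g=M-\tilde Q,\qquad g^\star=V^\star-Q^\star,\qquad U=V^\star-M.
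$$
Both $g$ and $g^\star$ are nonnegative. Since $g\le-\alpha\log\pi$, we have $\sum_a\pi g\le\alpha\log A$. Equation (3) becomes $\tilde Q=r+b+\gamma PM$, so
$$
RV^\star=r+g^\star,\qquad RU=g^\star-g-b.
$$
From now on $\nu$ ranges over $\{\pi,\pi^\star\}$. Let
$$
Z=\alpha H\log A+\max_\nu\big\|\langle|b|\rangle_\nu\big\|.
$$
We have $\langle g^\star\rangle_{\pi^\star}=0$ and $\langle g^\star\rangle_\pi=V^\star-V$. Summing $RU$ along $\pi^\star$ gives $U\le Z$, and summing it along $\pi$ gives $U\ge V^\star-V-Z$. Therefore
$$
\|U\|\le Z,\qquad \|V^\star-V\|\le2Z. \tag{14}
$$
Also $\langle g\rangle_{\pi^\star}=-U-\langle b\rangle_{\pi^\star}\le2Z$. It follows that $\langle|RU|\rangle_\nu\le3Z$ and $\langle|RV^\star|\rangle_\nu\le3H$ for both policies. The right side of (13) is thus at most $6Z^2$ for $f=U$, and at most $6H^2$ for $f=V^\star$.

**Accumulated error.** Since $M=V^\star-U$, (12) gives $|e|\le e_1+e_0$, where
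$$
e_1=\gamma\sqrt{2\iota/N}\,\big(\sigma(V^\star)+\sqrt S\,\sigma(U)\big),\qquad e_0=2\iota(H+SZ)/N.
$$
By (13) and Minkowski's inequality, $\langle e_1^2\rangle_\nu\le J^2$ with $J=\sqrt{12\iota/N}\,(H+\sqrt SZ)$. For any $0\le\lambda\le\gamma$, the Cauchy–Schwarz inequality then gives
$$
\mathbf E_\nu\sum_t\lambda^t|e(s_t,a_t)|\le\frac J{\sqrt{1-\lambda}}+\frac{e_0}{1-\lambda}. \tag{15}
$$

Averaging (4) over $\pi$ gives $D=\sum_a\pi\,(g+\eta e+\beta PD)$. Unrolling this and using (15) with $\lambda=\beta$, we obtain
$$
\|D\|\le\alpha h\log A+\eta\big(\sqrt h\,J+he_0\big).
$$
Next we use (15) with $\lambda=\gamma$, together with $\gamma-\beta\le1/h$ and $H\le\Lambda$:
$$
Z\le\alpha H\log A+\eta\big(\sqrt HJ+He_0\big)+\frac Hh\|D\|\le2\alpha H\log A+2\eta\sqrt\Lambda\,J+2\eta He_0.
$$
With $\chi=\sqrt{\Lambda\iota/N}$, this implies
$$
Z\le2\alpha H\log A+7\eta\chi\big(H+\sqrt SZ\big)+4\eta\chi^2(H+SZ).
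$$
By assumption $\chi\sqrt S\le1/16$, so the coefficient of $Z$ on the right is less than $1/2$. Hence $Z\le4\alpha H\log A+15\eta H\chi$, and the theorem follows from (14). ∎
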